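# Perfect Privacy against a Hypothesis Testing Adversary with a Finite Battery

Claude

*Autonomous unpublished manuscript*

**Abstract.** A management unit (MU) distorts an i.i.d. data stream online in order to hide which of finitely many distributions generates it. The distortion is paid from a battery that is recharged at rate $s$, has a finite capacity $B$, and may never be overdrawn. We find the critical recharge rate $s^*$ in single-letter form. If $s>s^*$, some finite battery lets the MU make the entire infinite output sequence exactly independent of the hypothesis. If $s<s^*$, then for every finite battery an adversary (AD) can discard a false hypothesis with an exponentially small probability of error, whatever the MU does. The critical rate can be much larger than the one given by an average distortion constraint. Between the two rates, the optimal binary error exponent is $e^{-\Theta(B)}$. For two hypotheses and a metric distortion, $2s^*$ is given by the Kantorovich–Rubinstein formula with expectations replaced by logarithmic moment generating functions. An MU that does not know the hypothesis has the same critical rate for arbitrarily small leakage, but it can need a higher rate for zero leakage. As an application, we determine the renewable generation rate at which a smart meter with finite storage can be made perfectly private.

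## I. Introduction

A meter or sensor that reports for years gives its observer a practically unlimited sample. Any persistent statistical trace of a private attribute will eventually be found. It is therefore natural to ask whether a device with bounded resources can remove every such trace, and at what cost.

Li, Oechtering and Gündüz [1] formulated privacy of this kind as a contest between an online MU and an informed hypothesis testing AD. They expressed the optimal error exponents as multi-letter divergence rates, evaluated them for memoryless policies, and compared policies that know the hypothesis with policies that must learn it. Their MU obeys a bound on the expected average distortion. In their smart meter application, this bound stands in for a renewable source with a large storage device. A physical device imposes a stronger constraint, which holds on every sample path and over every time window.

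Finite storage is a recognized difficulty in smart meter privacy [2]. With a renewable source and mutual information as the leakage measure, single-letter results are known for zero and infinite capacity, while finite capacities have been treated numerically [3]. For a finite battery charged from the grid, [4] finds the minimal mutual information rate for i.i.d. demands, and [5] gives universal bounds. These results concern information about the demand sequence. They do not say when the distribution of the demand can be hidden.

Distortion-limited attacks on hypothesis tests are studied in [6], [7], where indistinguishability is governed by an optimal transport cost. Yu [8] finds the exponent of the least probability that a coupling of two product measures exceeds a given cost. Our problem differs in three ways: i) the MU acts causally; ii) one finite allowance must serve all windows of an infinite sequence; iii) the output laws, of which there may be more than two, must agree exactly.

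We show that the finite-battery problem has a sharp threshold with a single-letter formula. Above it, a finite battery gives zero leakage for all time. Below it, no finite battery keeps the error exponent of the AD at zero. For binary demands with on-probabilities $0.01$ and $0.02$, the average constraint permits perfect privacy at $1\%$ of the peak power, whereas the finite-battery threshold is about $9.8\%$.

The main difficulty is that an MU must react when its battery runs low, and the reaction must leave no trace. Our policy keeps a bound on the battery deficit whose conditional law is the same after every sequence of output blocks. An invariant posterior for the battery also underlies the optimal policy in [4]. Here the invariant law is a catalyst for stochastic dominance in the sense of [9], [10], and the truncated Gaussian that we use comes from [10]. Those works compare two given random variables. We must also construct a common output process and causal channels that produce it exactly. For this we combine a duality for geometric means, of the kind found in [11], with an approachability argument [12], [13].

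Logarithms are natural. Operations and inequalities on vectors are coordinatewise, $\langle\cdot,\cdot\rangle$ is the inner product, and $\mathbf 1_y$ is the point mass at $y$. We write $X^n=(X_1,\dots,X_n)$, and $\mathrm D(\cdot\|\cdot)$ for the Kullback–Leibler divergence. The interior of a set of pmfs is taken relative to the probability simplex.

## II. System Model

The hypothesis $H$ takes the values $h_j$, $j\in\mathcal J=\{0,\dots,M-1\}$, where $M\ge2$. Under $h_j$ the data $X_1,X_2,\dots$ are i.i.d. with a strictly positive pmf $P_j$ on a finite alphabet $\mathcal X$. At slot $i$ the MU releases a letter $Y_i$ of a finite alphabet $\mathcal Y$ according to a conditional pmf $p_{Y_i|X^i,Y^{i-1},H}$. The sequence of these pmfs is a *policy*. The AD knows the policy and observes the released letters.

The distortion measure is $d:\mathcal X\times\mathcal Y\to\mathbb R\cup\{\infty\}$. A pair $(x,y)$ is *allowed* if $d(x,y)<\infty$. Sums, minima and maxima involving $d$ range over allowed pairs, and $d_{\max}\ge1$ bounds $|d|$ on them. We make two assumptions.

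- **(A1)** Every row and every column of $d$ has an entry that is at most zero.
- **(A2)** Some letter $y_\circ$ is allowed together with every $x$.

Both hold for any metric and for the smart meter model of Section IV.

The battery has capacity $B\ge0$ and recharge rate $s\ge0$. Its level starts at $B_0=B$ and evolves as $B_i=\min\{B,\,B_{i-1}+s-d(X_i,Y_i)\}$. An *$(s,B)$-policy* keeps the level nonnegative almost surely under every hypothesis. Equivalently,
$$\sum_{i=k}^{l}\big(d(X_i,Y_i)-s\big)\le B\quad\text{for all }k\le l. \tag{1}$$
A policy is *perfectly private* if the law of $\{Y_i\}_{i\ge1}$ is the same under all hypotheses.

For $M=2$ and positive prior probabilities $p_0,p_1$, let $\alpha(n,s,B)$ be the minimal error probability of an AD who observes $Y^n$, maximized over $(s,B)$-policies.

## III. Privacy-Preserving Data Management with a Finite Battery

Let $\mathcal W$ be the set of channels $W(y|x)$ supported on allowed pairs. For $\lambda\in\mathbb R$ define
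$$T_j^\lambda W(y)\triangleq\sum_xP_j(x)W(y|x)e^{\lambda d(x,y)}.$$
Then $\mathcal Q_j\triangleq T_j^0\mathcal W$ is the set of output pmfs available under $h_j$. Put $\mathcal Q\triangleq\bigcap_j\mathcal Q_j$. For $f\in\mathbb R^{\mathcal Y}$ and $\lambda\ge0$ define
$$L_j(f,\lambda)\triangleq\log\sum_xP_j(x)\min_y e^{f(y)+\lambda d(x,y)},\qquad U_j(f,\lambda)\triangleq\log\sum_xP_j(x)\max_y e^{f(y)-\lambda d(x,y)}.$$
Causality contributes one more index, written $\star$, whose functions do not depend on $\lambda$:
$$L_\star(f)\triangleq\min_{Q\in\mathcal Q}\log\langle Q,e^f\rangle,\qquad U_\star(f)\triangleq\max_{Q\in\mathcal Q}\log\langle Q,e^f\rangle .$$
We define the *critical rate* as
$$s^*\triangleq\sup\frac{L_b\big(\sum_aw_af_a,\lambda\big)-\sum_aw_aU_a(f_a,\kappa_a)}{\lambda+\sum_aw_a\kappa_a}. \tag{2}$$
The supremum is over $b\in\mathcal J\cup\{\star\}$, pmfs $w$ on $\mathcal J\cup\{\star\}$, vectors $f_a\in\mathbb R^{\mathcal Y}$, and numbers $\lambda,\kappa_a>0$. Taking $b=\star$, $w_\star=1$ and $f_\star=0$ shows that $s^*\ge0$.

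**Lemma 1.** *A rate $s\ge0$ satisfies $s\ge s^*$ if and only if there is a convex function $\Psi:\mathbb R^{\mathcal Y}\to\mathbb R$ such that, for all $f$, $j\in\mathcal J$ and $\lambda\ge0$,*
$$L_j(f,\lambda)-\lambda s\le\Psi(f)\le U_j(f,\lambda)+\lambda s, \tag{3}$$
$$L_\star(f)\le\Psi(f)\le U_\star(f). \tag{4}$$

*Proof.* If $\Psi$ exists, its convexity bounds every ratio in (2) by $s$. Conversely, suppose $s\ge s^*$. Let $\Psi(f)$ be the infimum of $\sum_aw_a(U_a(f_a,\kappa_a)+\kappa_as)$ subject to $\sum_aw_af_a=f$. This function is convex because each $U_a$ is jointly convex. The upper bounds hold by construction, and the lower bounds hold by (2). Zero multipliers are included by continuity. ∎

The choice $\Psi(f)=f(y_\circ)$ shows that $s^*\le d_{\max}$. The following theorem is our main result.

**Theorem 1.**

*(a) If $s>s^*$, there is a perfectly private $(s,B)$-policy for some finite $B$.*

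*(b) If $0\le s<s^*$, there is a constant $C$ with the following property. For every $B\ge0$ the AD has rules $J_n:\mathcal Y^n\to\mathcal J$, naming a hypothesis to discard, such that*
$$\limsup_{n\to\infty}\frac1n\log\ \sup_{(s,B)\text{-policies}}\ \max_j\Pr[J_n(Y^n)=j\mid h_j]\le-e^{-C(B+1)}.$$

For $M=2$, part (a) gives $\alpha(n,s,B)=\min\{p_0,p_1\}$ for every $n$. Part (b) makes both types of error exponentially small, so the Bayesian and Neyman–Pearson exponents are both positive. Part (a) is proved in the appendix.

*Proof of (b).* A kernel from $\mathcal X^m$ to $\mathcal Y^m$ is *causal* if, for each $i$, its marginal on the first $i$ outputs depends only on the first $i$ inputs. Let $\mathcal R_j(m,B)$ be the set of laws of $Y^m$ obtained from $P_j^m$ by causal kernels with $\sum_{i\le m}d(X_i,Y_i)\le ms+B$ almost surely. This set is convex and compact.

We claim that there is a positive integer $k$ such that, for every $B$ and $m=\lceil k(B+1)\rceil$, every pmf on $\mathcal Y^m$ is at $\ell_1$ distance at least $e^{-km}$ from one of the sets $\mathcal R_j(m,B)$.

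Suppose not. Then for each $k$ there are $B=B(k)$, $m=m(k)$ and laws $R_{j,k}\in\mathcal R_j(m,B)$ at pairwise distances at most $2e^{-km}$. Moreover, $m\to\infty$ and $B/m\to0$. Define the finite convex function
$$\Psi(f)=\limsup_{k\to\infty}\frac1m\log\sum_{y^m}R_{j,k}(y^m)e^{\sum_if(y_i)}.$$
The exponential factor lies between $e^{-m\|f\|_\infty}$ and $e^{m\|f\|_\infty}$. Hence a change in $R_{j,k}$ that is superexponentially small in $m$ does not affect $\Psi$. In particular, $\Psi$ does not depend on $j$. Almost surely,
$$\sum_if(Y_i)\ge\sum_i\min_y\{f(y)+\lambda d(X_i,y)\}-\lambda(ms+B).$$
This gives the lower bound in (3), and the upper bound follows in the same way.

Next, $X_i$ is independent of $Y^{i-1}$, so every one-step conditional pmf of $R_{j,k}$ lies in $\mathcal Q_j$. At a history with $R_{0,k}$-probability at least $e^{-km/2}$, these conditional pmfs differ across $j$ by $O(e^{-km/2})$. By compactness, they are uniformly within $o(1)$ of $\mathcal Q$. At all other histories, replace the conditional pmf of $R_{0,k}$ by $\mathbf 1_{y_\circ}\in\mathcal Q$. This changes $R_{0,k}$ by at most $2|\mathcal Y|^me^{-km/2}$ and leaves $\Psi$ unchanged. Iterated conditioning now gives (4). Lemma 1 yields $s\ge s^*$, a contradiction.

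With $k$ and $m$ as in the claim, the AD cuts $Y^n$ into $r=\lfloor n/m\rfloor$ blocks and computes their empirical pmf $\hat R$. It discards an index $j$ for which $\hat R$ is at distance at least $e^{-km}$ from $\mathcal R_j(m,B)$.

Under $h_j$, the conditional law of each output block given all earlier data and outputs lies in $\mathcal R_j(m,B)$, by (1). So does the average of these $r$ laws. If $j$ is discarded, some coordinate of $\hat R$ differs from this average by at least $\eta=e^{-km}|\mathcal Y|^{-m}$. By Azuma's inequality, this has probability at most $2|\mathcal Y|^me^{-r\eta^2/2}$. Finally, $\eta^2/(2m)\ge e^{-C(B+1)}$ for a suitable $C$. ∎

**Remark 1.** Suppose that $\mathcal Q=\mathcal Q_j$ for some $j$, as happens whenever $d$ is finite. Then (4) follows from (3) at $\lambda=0$, and part (b) holds even for an MU that sees all the data in advance. To see this, define $\mathcal R_j(m,B)$ without causality. Applying the empirical block channel to $P_j^m$ shows that the distance from $\hat R$ to this set is at most the distance from the empirical pmf of the data blocks to $P_j^m$. The same concentration bound applies. In this case, knowledge of the future does not lower the critical rate.

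### A. Comparison with the Average Distortion Constraint

In this subsection $M=2$. Let $s_{\rm av}$ be the minimum of $\max_j\mathrm E[d(X,Y)|h_j]$ over pairs of channels in $\mathcal W$ with a common output pmf. This is the rate at which the memoryless policies of [1] become perfectly private. Write $\Lambda_j(\varphi)\triangleq\log\sum_xP_j(x)e^{\varphi(x)}$.

**Corollary 1.** *If $\mathcal Y=\mathcal X$ and $d$ is a metric, then*
$$s^*=\frac12\sup_{\varphi\text{ nonconstant}}\frac{|\Lambda_1(\varphi)-\Lambda_0(\varphi)|}{\mathrm{Lip}(\varphi)}. \tag{5}$$

*Proof.* Call the right side $\sigma$. For $\lambda=\mathrm{Lip}(\varphi)$ we have $L_j(\varphi,\lambda)=U_j(\varphi,\lambda)=\Lambda_j(\varphi)$, so (3) gives $s^*\ge\sigma$.

Conversely, let $\Psi=(\Lambda_0+\Lambda_1)/2$. The function $\varphi(x)=\min_y\{f(y)+\lambda d(x,y)\}$ is $\lambda$-Lipschitz and at most $f$. Hence
$$L_j(f,\lambda)-\lambda\sigma=\Lambda_j(\varphi)-\lambda\sigma\le\Psi(\varphi)\le\Psi(f).$$
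The upper bound in (3) is symmetric, and (4) is redundant by Remark 1. ∎

Restricting (5) to infinitesimal $\varphi$ gives half the earth mover's distance, which is $s_{\rm av}$. A finite battery must also match the rare fluctuations of the two sources. The next result quantifies the resulting leakage.

**Corollary 2.** *If $s\ge0$ and $s_{\rm av}<s<s^*$, there are $c,C>0$ such that, for all large $B$,*
$$e^{-CB}\le\liminf_{n\to\infty}\frac1n\log\frac1{\alpha(n,s,B)}\le\limsup_{n\to\infty}\frac1n\log\frac1{\alpha(n,s,B)}\le e^{-cB}.$$

*Proof.* The lower bound is Theorem 1(b). For the upper bound, use blocks of length $m=\lfloor B/(2d_{\max})\rfloor$. The MU applies the channels attaining $s_{\rm av}$ until the end of the first block whose total distortion exceeds $ms$. From then on it uses only pairs with $d\le0$. This policy satisfies (1).

Couple the two memoryless systems so that their outputs coincide. By Hoeffding's inequality, neither switches before slot $n$ with probability at least $(1-2e^{-c'm})^{\lceil n/m\rceil}$, for some $c'>0$ and all large $m$. The error probability of the AD is at least $\min\{p_0,p_1\}$ times this number. ∎

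### B. Hypothesis-Unaware Policy

A policy is *hypothesis-unaware* if it does not depend on $H$. Theorem 1(b) applies to such policies as well. The learning phase introduced in [1] gives a matching result for approximate privacy.

**Theorem 2.** *If $s>s^*$, there is a constant $C$ with the following property. For each $\xi\in(0,1)$, some hypothesis-unaware $(s,\,C+C\log(1/\xi))$-policy makes the laws of $\{Y_i\}_{i\ge1}$ under any two hypotheses differ by at most $\xi$ in total variation.*

*Proof.* The MU releases $y_\circ$ for $k=O(1+\log(1/\xi))$ slots, which costs at most $kd_{\max}$. From these data it identifies the true pmf with error probability at most $\xi$. It then runs the corresponding policy of Theorem 1(a). All the $P_j$ are positive, so this policy satisfies its battery constraint even if the estimate is wrong. Given a correct estimate, the output law does not depend on the hypothesis. ∎

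Proposition 1 below shows that $\xi=0$ is not always possible.

## IV. Application to Smart Meter Privacy

### A. Smart Meter Model with Finite Storage

As in [1], $X_i\in\mathcal X\subset\mathbb R_+$ is the energy demand and $Y_i\le X_i$ is the metered supply. The difference comes from a renewable source of rate $s$, which now has a storage device of capacity $B$. Thus $d(x,y)=x-y$ for $y\le x$, and $d(x,y)=\infty$ otherwise.

Rounding each reading up to the next demand level saves renewable energy and cannot help the AD [1]. We may therefore take $\mathcal Y=\mathcal X$. Assumptions (A1) and (A2) hold with $y_\circ=\min\mathcal X$, so Theorem 1 gives the critical generation rate for any finite set of positive demand pmfs. An additional i.i.d. generation $G_i\ge0$ with finitely many values, independent of the demand, is covered by taking $(X_i,G_i)$ as the data and $x-y-g$ as the distortion.

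### B. Critical Generation Rate

Let $M=2$. For a function $\varphi$ on $\mathcal X$, consider its slopes between consecutive demand levels. Let $\|\varphi\|$ be the length of the smallest interval containing these slopes and zero. This is a seminorm. Define
$$\sigma\triangleq\sup_{\varphi\text{ nonconstant}}\frac{|\Lambda_1(\varphi)-\Lambda_0(\varphi)|}{\|\varphi\|}.$$
The next theorem covers, for example, a private activity that adds to the demand.

**Theorem 3.** *In the smart meter model, $s^*\ge\sigma$. Equality holds if $P_1$ stochastically dominates $P_0$.*

*Proof.* If the slopes of $\varphi$ lie in $[-\kappa,\lambda]$ with $\kappa,\lambda\ge0$, then $L_j(\varphi,\lambda)=U_j(\varphi,\kappa)=\Lambda_j(\varphi)$. So (3) gives $s^*\ge\sigma$. Under stochastic dominance $\mathcal Q=\mathcal Q_0$, and it remains to verify (3) at $s=\sigma$.

Let $\mathcal S$ consist of the pairs $(Q,r)$ such that, for each $j$, there are random variables $X'\ge Y$ with
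$$Y\sim Q,\qquad \mathrm E[X'-Y]\le\sigma,\qquad \mathrm D(p_{X'}\|P_j)\le r.$$
Define the convex function $\Psi(f)=\sup_{(Q,r)\in\mathcal S}\{\langle Q,f\rangle-r\}$. The upper bound in (3) follows from the variational formula $\Lambda_j(\psi)=\max_{P}\{\langle P,\psi\rangle-\mathrm D(P\|P_j)\}$, applied to $\psi(x)=\max_{y\le x}\{f(y)-\lambda(x-y)\}$.

For the lower bound, put $\varphi(x)=\min_{y\le x}\{f(y)+\lambda(x-y)\}$, $P'\propto P_je^\varphi$ and $r=\mathrm D(P'\|P_j)$. By the minimax theorem and the definition of $\sigma$,
$$\begin{aligned}
&\min_{P''}\sup_\psi\big\{\mathrm D(P''\|P_{1-j})+\langle P'-P'',\psi\rangle-\sigma\|\psi\|\big\}\\
&\quad=\sup_\psi\big\{\langle P',\psi\rangle-\Lambda_{1-j}(\psi)-\sigma\|\psi\|\big\}\le\sup_\psi\big\{\langle P',\psi\rangle-\Lambda_j(\psi)\big\}=r.
\end{aligned}$$
Hence some $P''$ has $\mathrm D(P''\|P_{1-j})\le r$ and $\langle P'-P'',\psi\rangle\le\sigma\|\psi\|$ for all $\psi$. (A matching of divergences of this kind also appears in [8, Theorem 2].)

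Let the survival function of $Q$ be the minimum of those of $P'$ and $P''$. Taking $\psi$ with slopes in $\{0,1\}$, and then in $\{-1,0\}$, shows that the means of $P'$ and $P''$ exceed the mean of $Q$ by at most $\sigma$. Monotone couplings give $(Q,r)\in\mathcal S$ and
$$L_j(f,\lambda)=\langle P',\varphi\rangle-r\le\langle Q,f\rangle+\lambda\sigma-r\le\Psi(f)+\lambda\sigma.\qquad∎$$

**Remark 2.** Without stochastic dominance, the causality condition (4) can raise the threshold. Let $P_1$ be uniform on $\{0,1,2\}$ and $P_0=P_1+0.01\,(1,-2,1)$. The stochastically largest member of $\mathcal Q$ is $P_1+0.01\,(1,-1,0)$. With $f(y)=y$ we get $s^*\ge L_0(f,1)-U_\star(f)>0.0125$.

For $\varphi=(u,0,v)$ we have $\Lambda_0(\varphi)-\Lambda_1(\varphi)=\log(1+0.03F)$, where $F=1-3/(1+e^u+e^v)>-2$. Now $0\le\partial_vF\le3/8$ whenever $u\ge\min\{0,v\}$, and symmetrically for $\partial_uF$. If $uv\ge0$, integrate along the diagonal and then parallel to an axis. Otherwise, compare $F$ with its values on the axes. In both cases $|F|\le\frac38\|\varphi\|$. Thus $\sigma\le\frac38\cdot\frac{0.03}{0.94}<0.012<s^*$.

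### C. Binary Demand Example

Let $\mathcal X=\{0,1\}$ and $P_j(1)=a_j$, with $0<a_0<a_1<1$. Then $s_{\rm av}=a_1-a_0$, and Theorem 3 gives
$$s^*=\sup_{\theta\ne0}\frac1\theta\log\frac{1-a_1+a_1e^\theta}{1-a_0+a_0e^\theta}.$$
At $\theta=0$ the expression extends smoothly with value $s_{\rm av}$. Its derivative there is half the difference of the two variances. Hence $s^*>s_{\rm av}$ whenever $a_0+a_1\ne1$. For $(a_0,a_1)=(0.01,0.02)$, numerical evaluation gives $s^*\approx0.098$, compared with $s_{\rm av}=0.01$.

Exact privacy can be much more expensive when the hypothesis is unknown.

**Proposition 1.** *In the binary model, every perfectly private hypothesis-unaware $(s,B)$-policy has $s\ge1/2$, however close $a_0$ and $a_1$ are.*

*Proof.* There is $t\in(0,1)$ such that $P_1^n(x^n)-P_0^n(x^n)$ has the sign of $\sum_ix_i-tn$. The same kernel is used under both hypotheses. So an output that is possible from an input of one sign must also be possible from an input of the other sign.

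The all-zero input forces the all-zero output, which gives $tn\le ns+B$. An output of the all-one input has at least $n-ns-B$ ones, which gives $n-ns-B\le tn$. Adding these inequalities and letting $n\to\infty$ proves the claim. ∎

## V. Conclusions

We have determined the recharge rate at which an online MU with a finite battery can hide the distribution of an i.i.d. source forever. Above this rate the leakage can be exactly zero, and below it the AD has a positive error exponent for every capacity. An average distortion constraint can underestimate the critical rate, although in the intermediate range the binary exponent is exponentially small in the capacity.

The results assume that the source pmfs have a common support. We have not settled the boundary case $s=s^*$, the smallest sufficient capacity, or the exact threshold for zero leakage with a hypothesis-unaware policy.

## Appendix: Proof of Theorem 1(a)

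Put $\delta=(s-s^*)/6$. Replace $d$ by $d-s^*$ and adjust $d_{\max}$ accordingly. Assumptions (A1) and (A2) remain valid, the recharge rate becomes $6\delta$, and Lemma 1 gives a convex $\Psi$ that satisfies (3) and (4) at rate zero.

Call $\mathcal Q$ and the sets $T_j^\lambda\mathcal W$ with $\lambda>0$ *lower sets*. Call $\mathcal Q$ and the sets $T_j^\lambda\mathcal W$ with $\lambda<0$ *upper sets*. All are compact convex subsets of $\mathbb R_+^{\mathcal Y}$. For every lower set $\mathcal L$, every upper set $\mathcal U$ and every $f$,
$$\min_{\ell\in\mathcal L}\langle\ell,e^f\rangle\le e^{\Psi(f)}\le\max_{u\in\mathcal U}\langle u,e^f\rangle. \tag{6}$$

For $\lambda\ne0$, the *charge* of a channel $W$ relative to a positive pmf $R$ is the vector
$$G_j^\lambda(W,R)\triangleq\frac1\lambda\log\frac{T_j^\lambda W}{R}.$$
The parameter $\lambda$ will be a rescaled battery deficit. Parts A–C construct one law on output blocks against which every pair $(j,\lambda)$ can keep its total charge small on every output sequence. Parts D and E turn this law into a policy.

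By (A1), we can fix a deterministic channel $W^+$ that uses only pairs with $d\le0$.

### A. Reference Channels

**Lemma 2.** *There are a positive pmf $Q$ and channels $V_j\in\mathcal W$, positive on all allowed pairs, such that $T_j^0V_j=Q$ and the mean distortion under $P_jV_j$ is at most $\delta$.*

*Moreover, for each vector $r$ with $\langle Q,r\rangle=0$ there is a matrix $\dot V_j[r]$, linear in $r$, supported on allowed pairs and with zero row sums, such that $T_j^0\dot V_j[r]=Qr$. In particular, $Q$ is interior to $\mathcal Q$.*

*Proof.* By (4), $\Psi(0)=0$. Let $Q'$ be a subgradient of $\Psi$ at $0$. For all $f$ and $\lambda\ge0$,
$$\langle Q',f\rangle\le\lim_{t\downarrow0}\frac{U_j(tf,t\lambda)}{t}=\max_{W\in\mathcal W}\big\{\langle T_j^0W,f\rangle-\lambda\mathrm E_{P_jW}[d]\big\}.$$
By separation, $(Q',0)$ belongs to the closed convex set $\{(T_j^0W,z):W\in\mathcal W,\ z\ge\mathrm E_{P_jW}[d]\}$. Thus each hypothesis has a channel with output $Q'$ and mean distortion at most zero.

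Next, give each allowed pair $(x,y)$ with $y\ne y_\circ$ the conditional probability $\epsilon/P_j\{x':d(x',y)<\infty\}$, and put the remaining probability on $y_\circ$. For small $\epsilon>0$, these channels are positive on allowed pairs and have a common output. Mixing them into the previous channels with a small common weight gives $V_j$.

To define $\dot V_j[r]$, start from the zero matrix. For each $y\ne y_\circ$, choose an allowed pair $(x_y,y)$, add $Q(y)r(y)/P_j(x_y)$ to its entry, and subtract the same amount from the entry $(x_y,y_\circ)$. ∎

Let $q\in(0,1]$ be the minimum of $P_j(x)V_j(y|x)$ over $j$ and allowed pairs. By (A1), $Q\ge q$ and $T_j^\lambda V_j\ge q$ for $\lambda<0$. We call these vectors the *reference points* of the corresponding upper sets.

### B. A Common Output Process for Parameters away from Zero

**Lemma 3.** *Let $\mathcal L$ be a lower set, and let $\mathcal U_a$ be finitely many upper sets with positive weights $w_a$ summing to one. There are $\ell\in\mathcal L$ and $u_a\in\mathcal U_a$ with $\ell\le\prod_au_a^{w_a}$.*

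*Proof.* The geometric mean is concave, so the set of vectors lying below some $\prod_au_a^{w_a}$ is closed and convex. If it misses $\mathcal L$, separation gives $g\ge0$ with
$$\max_{(u_a)}\Big\langle\prod_au_a^{w_a},g\Big\rangle<\min_{\ell\in\mathcal L}\langle\ell,g\rangle. \tag{7}$$
By continuity we may take $g>0$.

For $\epsilon>0$, let $(u_a)$ maximize $\langle v,g\rangle$, where $v=\prod_a(u_a+\epsilon)^{w_a}$. Put $g_a=gv/(u_a+\epsilon)$, so that $\prod_ag_a^{w_a}=g$. First-order optimality gives
$$\langle u,g_a\rangle\le\langle u_a,g_a\rangle\le\langle v,g\rangle\quad\text{for all }u\in\mathcal U_a.$$
By (6) and the convexity of $\Psi$,
$$\log\min_{\ell\in\mathcal L}\langle\ell,g\rangle\le\Psi(\log g)\le\sum_aw_a\Psi(\log g_a)\le\log\langle v,g\rangle.$$
Letting $\epsilon\to0$ contradicts (7). ∎

**Lemma 4.** *For each $\lambda_0>0$ there is $K\ge0$ with the following property. To every history $y^{t-1}$ one can assign a pmf $R_t$ interior to $\mathcal Q$ and channels $W_t^{j,\lambda}\in\mathcal W$ so that*
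$$\sum_{t=1}^nG_j^\lambda(W_t^{j,\lambda},R_t)(y_t)\le K+3\delta n$$
*for all $n$, $y^n$, $j$ and $|\lambda|\ge\lambda_0$.*

*Proof.* Choose $\epsilon\in(0,1)$ with $-\log(1-\epsilon)\le\lambda_0\delta$, and put $\lambda_1=\lambda_0+\delta^{-1}\log(1/(\epsilon q^2))$. Let $\Gamma$ be a finite grid in $\{\lambda_0\le|\lambda|\le\lambda_1\}$ that contains the four endpoints and has mesh at most $\lambda_0\delta/d_{\max}$ on each of the two intervals. Put $\mathcal A=\mathcal J\times\Gamma$.

*One slot.* Let $\omega$ be a positive pmf on $\mathcal A$. We construct a pmf $R\ge\epsilon q^2$ interior to $\mathcal Q$, channels $W_a$, and vectors $g_a\ge G_j^\lambda(W_a,R)$ for $a=(j,\lambda)\in\mathcal A$, such that
$$\sum_{a\in\mathcal A}\omega_ag_a\le\delta,\qquad\|g_a\|_\infty\le C_0, \tag{8}$$
where $C_0>0$ does not depend on $\omega$.

Give $a=(j,\lambda)$ the coefficient $\theta_a=\omega_a/\lambda$ and the set $T_j^\lambda\mathcal W$. Give $\star$ the coefficient $\theta_\star=-\sum_{a\in\mathcal A}\theta_a$ and the set $\mathcal Q$. Let $\mathcal I_+$ and $\mathcal I_-$ be the sets of indices with positive and negative coefficients. They carry lower sets and upper sets, respectively. On each, the absolute values of the coefficients have the same sum $\Theta\in(0,1/\lambda_0]$. Put $w_a=|\theta_a|/\Theta$.

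For each $b\in\mathcal I_+$, Lemma 3 gives $\ell_b$ in the set of $b$ and $u_{ab}$ in the set of $a$ with $\ell_b\le\prod_{a\in\mathcal I_-}u_{ab}^{w_a}$. Let $u'_{ab}=(1-\epsilon)u_{ab}+\epsilon u_a^\circ$, where $u_a^\circ$ is the reference point. Concavity of the geometric mean gives
$$\prod_{a\in\mathcal I_-}(u'_{ab})^{w_a}\ge(1-\epsilon)(\ell_b+\epsilon q). \tag{9}$$
Define the following vectors:

- $v_a=\sum_{b\in\mathcal I_+}w_bu'_{ab}$ for $a\in\mathcal I_-$;
- $v_b=\ell_b+\epsilon q$ for $b\in\mathcal I_+\setminus\{\star\}$;
- $v_\star=(1-\epsilon q)\ell_\star+\epsilon qQ$ if $\star\in\mathcal I_+$, and $v_\star=Q$ if $\theta_\star=0$.

For every $b\in\mathcal I_+$ we have $v_b\le\ell_b+\epsilon q$. So (9) and concavity of the logarithm give
$$\sum_{b\in\mathcal I_+}w_b\log v_b\le\lambda_0\delta+\sum_{a\in\mathcal I_-}w_a\log v_a. \tag{10}$$

Put $R=v_\star$. In every case, $R$ is a mixture of a point of $\mathcal Q$ with $Q$ in which $Q$ has weight at least $\epsilon q$. Hence $R$ is interior to $\mathcal Q$ and $R\ge\epsilon q^2$.

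For $a=(j,\lambda)$ put $g_a=\lambda^{-1}\log(v_a/R)$. Choose $W_a$ with $T_j^\lambda W_a=\ell_a$ if $\lambda>0$, and with $T_j^\lambda W_a=v_a$ if $\lambda<0$. Then $g_a$ bounds the charge of $W_a$ from above. By (10),
$$\sum_{a\in\mathcal A}\omega_ag_a=\sum_{a\in\mathcal A\cup\{\star\}}\theta_a\log v_a\le\Theta\lambda_0\delta\le\delta.$$
All coordinates of all the $v_a$ lie in $[\epsilon q^2,\,1+e^{\lambda_1d_{\max}}]$. This proves (8).

*Many slots.* Put $\eta=2\delta/C_0^2$. At slot $t$, apply the construction with
$$\omega_a\propto\exp\Big(\eta\sum_{i<t}g_{a,i}(y_i)\Big).$$
By (8) and Hoeffding's lemma, the sum of these unnormalized weights grows in one slot by a factor of at most $e^{\eta\delta+\eta^2C_0^2/2}=e^{2\eta\delta}$, whatever $y_t$ is. Every $a\in\mathcal A$ therefore has total charge at most $K+2\delta n$, where $K=\eta^{-1}\log|\mathcal A|$.

*Parameters off the grid.* If $\lambda_0\le|\lambda|\le\lambda_1$, use the channels of the nearest grid point $\lambda'$ with $0<\lambda'/\lambda\le1$. The coordinates of $T_j^\lambda W$ and $T_j^{\lambda'}W$ differ by a factor of at most $e^{\lambda_0\delta}$. Thus $G_j^\lambda\le(\lambda'/\lambda)G_j^{\lambda'}+\delta$, which gives the required bound.

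If $\lambda>\lambda_1$, use $W^+$, for which $T_j^\lambda W^+\le1$. If $\lambda<-\lambda_1$, use $V_j$, for which $T_j^\lambda V_j\ge q$. In both cases the charge is at most $\delta$ per slot. ∎

### C. A Block Law for All Parameters

For blocks $\mathbf x\in\mathcal X^m$ and $\mathbf y\in\mathcal Y^m$, the net cost is $c(\mathbf x,\mathbf y)=\sum_id(x_i,y_i)-6\delta m$. Let $\mathcal K$ be the convex set of causal block kernels that use only allowed pairs. Put
$$\mathbf T_j^\lambda\mathbf W(\mathbf y)=\sum_{\mathbf x}P_j^m(\mathbf x)\mathbf W(\mathbf y|\mathbf x)e^{\lambda c(\mathbf x,\mathbf y)}.$$

**Lemma 5.** *There are $m$, $\gamma>0$ and a positive pmf $\mathbf R$ on $\mathcal Y^m$ such that, for each $j$, some smooth map $\lambda\mapsto\mathbf W_\lambda$ from $\mathbb R$ to $\mathcal K$ has the following properties.*

*(i) $\mathbf T_j^0\mathbf W_0=\mathbf R$, and $\lambda^{-1}\log(\mathbf T_j^\lambda\mathbf W_\lambda/\mathbf R)<-\gamma$ for all $\lambda\ne0$.*

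*(ii) For all large $\lambda$, $\mathbf W_\lambda=(W^+)^{\otimes m}$ and $\mathbf W_{-\lambda}=V_j^{\otimes m}$.*

*(iii) Every pmf close enough to $\mathbf R$ belongs to $\mathbf T_j^0\mathcal K$.*

*Proof.* Let $\bar d_j(y)=\mathrm E[d(X,Y)|Y=y]$ under $P_jV_j$. We first show that for every $j$ and $\lambda\ne0$ there are a channel $\tilde W^{j,\lambda}$ and a vector $g$ with
$$G_j^\lambda(\tilde W^{j,\lambda},Q)\le g,\qquad\langle Q,g\rangle\le2\delta,\qquad\|g\|_2\le C_1, \tag{11}$$
where $C_1>0$ does not depend on $j$ or $\lambda$. For $\lambda\le2\delta/d_{\max}^2$, take $V_j$ and $g=\bar d_j+\delta$. The first inequality follows from Jensen's inequality if $\lambda<0$, and from Hoeffding's lemma if $\lambda>0$. For larger $\lambda$, take $W^+$ and $g=\lambda^{-1}(T_j^0W^+/Q-1)$, and use $\log u\le u-1$.

Put $\rho=\delta/C_1$ and $S_t=\sum_{i\le t}(\mathbf 1_{y_i}-Q)$. Let $\tau$ be the first $t\le m$ with $\|S_t\|_2\ge\rho m$, or $\tau=m$ if there is none. Since $\|S_\tau\|_2\le\rho m+2$, every $g$ in (11) satisfies
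$$\sum_{t\le\tau}g(y_t)=\tau\langle Q,g\rangle+\langle S_\tau,g\rangle\le2\delta\tau+\delta m+2C_1. \tag{12}$$

Uniformly over $r$ with $\langle Q,r\rangle=0$ and $\|r\|_\infty\le4d_{\max}/\rho$,
$$T_j^\lambda\big(V_j+\lambda\dot V_j[r]\big)=Q\big(1+\lambda\bar d_j+\lambda r+O(\lambda^2)\big).$$
We can therefore fix $\lambda_0>0$, independently of $m$, so that for all such $r$ and $0<|\lambda|<2\lambda_0$,
$$V_j+\lambda\dot V_j[r]\in\mathcal W,\qquad G_j^\lambda\big(V_j+\lambda\dot V_j[r],Q\big)\le\bar d_j+\delta+r. \tag{13}$$

Define $\mathbf R$ by its conditional pmfs. Use $Q$ up to slot $\tau$. After that, use the pmfs of Lemma 4 for this $\lambda_0$, started afresh. All these pmfs are interior to $\mathcal Q$. Any law close to $\mathbf R$ then has its conditional pmfs in $\mathcal Q$ and can be produced slot by slot, which proves (iii).

We now choose a channel for each slot as a function of the earlier outputs. For the resulting product kernel $\mathbf W$, the vector $\lambda^{-1}\log(\mathbf T_j^\lambda\mathbf W/\mathbf R)$ equals the total charge minus $6\delta m$.

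*Case $|\lambda|\ge\lambda_0$.* Use $\tilde W^{j,\lambda}$ up to slot $\tau$, and the channels of Lemma 4 afterwards. By (12), the total charge is at most $4\delta m+2C_1+K$.

*Case $|\lambda|<2\lambda_0$.* For $t\le\tau$ use $V_j+\lambda\dot V_j[r_t]$, where
$$r_t(y)=-\frac{2d_{\max}}{\rho^2m}\langle S_{t-1},\mathbf 1_y-Q\rangle.$$
This vector satisfies $\langle Q,r_t\rangle=0$ and $\|r_t\|_\infty\le4d_{\max}/\rho$. For $t>\tau$ use a channel, independent of $\lambda$, whose output under $P_j$ is the conditional pmf of $\mathbf R$. Its charge is at most $d_{\max}$.

Expanding $\|S_\tau\|_2^2$ and using $\|\mathbf 1_y-Q\|_2^2\le2$ gives
$$\sum_{t\le\tau}r_t(y_t)\le-\frac{d_{\max}\|S_\tau\|_2^2}{\rho^2m}+\frac{2d_{\max}}{\rho^2}.$$
If $\tau<m$, the first term on the right is at most $-md_{\max}$ and pays for all slots after $\tau$. By (12) and (13), the total charge is therefore at most $3\delta m+2C_1+2d_{\max}/\rho^2$. This family of kernels is polynomial in $\lambda$, and its output law at $\lambda=0$ is $\mathbf R$.

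Fix $m$ so large that both bounds on the total charge are at most $5\delta m$, and put $\gamma=\delta m/2$. The inequality in (i) then holds in both cases. Each of the two kernels in (ii) also satisfies it on a half-line, because for $\lambda>0$,
$$\mathbf T_j^\lambda(W^+)^{\otimes m}\le e^{-6\delta m\lambda},\qquad\mathbf T_j^{-\lambda}V_j^{\otimes m}\ge q^me^{6\delta m\lambda}.$$

For fixed $\lambda$, the inequality in (i) defines a convex set of kernels. For a fixed kernel, it holds on an open set of nonzero $\lambda$. Cover $\mathbb R$ by $(-2\lambda_0,2\lambda_0)$, the two half-lines, and finitely many bounded intervals away from zero on each of which one kernel works. A smooth partition of unity combines the corresponding kernels into the required map. ∎

### D. An Invariant Law for the Battery Deficit

**Lemma 6.** *For each $j$ there are a random variable $Z$, with a density that is positive on a compact interval and zero elsewhere, and kernels $\hat{\mathbf W}_z\in\mathcal K$ with the following property. If $\mathbf X\sim P_j^m$ is independent of $Z$ and $\mathbf Y\sim\hat{\mathbf W}_Z(\cdot|\mathbf X)$, then $\mathbf Y\sim\mathbf R$ and*
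$$\Pr[Z+c(\mathbf X,\mathbf Y)>a\mid\mathbf Y=\mathbf y]\le\Pr[Z>a]\quad\text{for all }a\in\mathbb R\text{ and all }\mathbf y. \tag{14}$$

*Proof.* We drop the index $j$ from $\mathbf T_j^\lambda$. Fix $A>2$ so that Lemma 5(ii) holds for $\lambda\ge A-1$ and $q^me^{6\delta m(A-1)}\ge2$. Let $Z$ have a density proportional to
$$\nu(z)=e^{-z^2/(2N)}\,\mathbb 1\{|z|\le AN\}.$$
The parameter $N$ will be large, and all constants below are independent of it.

*The output law.* The variable $Z/N$ is symmetric and has variance at most $1/N$. By smoothness,
$$\bar{\mathbf R}\triangleq\mathrm E[\mathbf T^0\mathbf W_{Z/N}]=\mathbf R+O(1/N).$$
Put
$$\mathbf R'=\mathrm E\big[\mathbf T^0\mathbf W_{Z/N}\,\big|\,|Z|\le N\big]+\frac{N(\mathbf R-\bar{\mathbf R})}{C_2\Pr[|Z|\le N]}.$$
The coordinates of $\mathbf R'$ sum to one, and its first term tends to $\mathbf R$. If the constant $C_2$ is large enough, Lemma 5(iii) gives $\mathbf R'=\mathbf T^0\mathbf W'$ with $\mathbf W'\in\mathcal K$, for all large $N$. For $N\ge C_2$ and all real $z$ define
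$$\hat{\mathbf W}_z=\mathbf W_{z/N}+\frac{C_2}{N}\,\mathbb 1\{|z|\le N\}\,(\mathbf W'-\mathbf W_{z/N})\in\mathcal K.$$
Substitution shows that $\mathbf Y\sim\mathbf R$ exactly.

*Stochastic dominance.* Fix $\mathbf y$ and write $c=c(\mathbf x,\mathbf y)$. Let $\bar c$ bound $|c|$ on allowed blocks, and take $N\ge2\bar c$. Up to the normalizing constant of $\nu$, the density of $Z+c$ on the event $\mathbf Y=\mathbf y$ is
$$\nu_{\mathbf y}(z)=\sum_{\mathbf x}P_j^m(\mathbf x)\hat{\mathbf W}_{z-c}(\mathbf y|\mathbf x)\,\nu(z-c).$$
The function $\Delta=\nu_{\mathbf y}-\mathbf R(\mathbf y)\nu$ has integral zero. We must show that $\int_a^\infty\Delta\le0$ for every $a$.

For $|z|\le AN$ we have $\nu(z-c)\le\nu(z)e^{cz/N-c^2/(2N)}$, with equality if $|z|\le AN-\bar c$. Also, $\hat{\mathbf W}_{z-c}=\mathbf W_{z/N}+O(1/N)$. With $\lambda=z/N$ it follows that
$$\frac{\Delta(z)}{\nu(z)}=\mathbf T^\lambda\mathbf W_\lambda(\mathbf y)-\mathbf R(\mathbf y)+O(1/N) \tag{15}$$
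uniformly for $|z|\le AN-\bar c$, and that the upper bound in (15) holds for all $|z|\le AN$. By Lemma 5(i), for $|\lambda|\le A$ the difference $\mathbf T^\lambda\mathbf W_\lambda(\mathbf y)-\mathbf R(\mathbf y)$ has the sign of $-\lambda$ and magnitude at least $\gamma'|\lambda|$, for some $\gamma'>0$. Hence there is a constant $z_0>0$ such that
$$\Delta\le0\ \text{ on }[z_0,AN],\qquad\Delta\ge0\ \text{ on }[-AN+\bar c,-z_0].$$

These signs persist on the three remaining outer ranges.

- If $z>AN$, a nonzero term of $\nu_{\mathbf y}(z)$ needs $c>0$. But the kernel at $z-c\ge(A-1)N$ is $(W^+)^{\otimes m}$, which is supported on $c<0$. So $\Delta(z)=0$.
- If $z<-AN$, then $\nu(z)=0$ and $\Delta(z)\ge0$.
- If $-AN\le z\le-AN+\bar c$, use (A1) to choose $\mathbf x$ with $d(x_i,y_i)\le0$ for all $i$. Then $c\le-6\delta m$ and $z-c\in[-AN,-(A-1)N]$, where the kernel is $V_j^{\otimes m}$. This one term of $\nu_{\mathbf y}(z)$ is at least $q^me^{6\delta m(A-1)-\bar c^2/(2N)}\nu(z)$, which exceeds $\nu(z)$ for large $N$. So $\Delta(z)\ge0$.

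Since $\Delta$ has integral zero, we obtain $\int_a^\infty\Delta\le0$ whenever $|a|\ge z_0$.

Finally, (15) and smoothness give $|\Delta|=O(1/N)$ on $[-z_0,z_0]$. They also give $\int_{\sqrt N}^{2\sqrt N}\Delta\le-e^{-2}\gamma'+o(1)$. For $|a|<z_0$ we therefore have $\int_a^\infty\Delta\le-e^{-2}\gamma'+o(1)<0$. There are finitely many $\mathbf y$, so one sufficiently large $N$ works for all of them. ∎

### E. The Policy

Under $h_j$, let $F$ be the distribution function of $Z$ in Lemma 6, and let $F^{-1}:[0,1]\to[-AN,AN]$ be its inverse. Let $F_{\mathbf y}$ be the conditional distribution function of $Z+c(\mathbf X,\mathbf Y)$ given $\mathbf Y=\mathbf y$. It is continuous, and $F_{\mathbf y}\ge F$ by (14).

The MU privately draws $Z_1\sim F$. In block $k$ it runs the causal kernel $\hat{\mathbf W}_{Z_k}$ and then sets
$$Z_{k+1}=F^{-1}\Big(F_{\mathbf Y_k}\big(Z_k+c(\mathbf X_k,\mathbf Y_k)\big)\Big).$$
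Averaging over the private randomness gives a policy in the sense of Section II.

Suppose that $Z_k\sim F$ is independent of $\mathbf Y_1,\dots,\mathbf Y_{k-1}$. Then $(\mathbf Y_k,Z_{k+1})$ is independent of those blocks as well, and $\mathbf Y_k\sim\mathbf R$. By the probability integral transform, $Z_{k+1}\sim F$ independently of $\mathbf Y_k$. By induction, the output blocks are i.i.d. with law $\mathbf R$ under every hypothesis. The policy is thus perfectly private.

Since $F_{\mathbf y}\ge F$, we have $Z_{k+1}\ge Z_k+c(\mathbf X_k,\mathbf Y_k)$ almost surely. The net cost of any run of complete blocks is therefore at most $2AN$. A window contains at most two incomplete blocks, which add at most $2md_{\max}$. The net cost $c$ equals $\sum_i(d(x_i,y_i)-s)$ for the original distortion measure. Hence (1) holds with
$$B=2\max_jA_jN_j+2md_{\max},$$
where $A_j$ and $N_j$ are the parameters used under $h_j$. This completes the proof of Theorem 1(a). ∎
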